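# Dynamic Pricing with an Unknown Demand Model: A Short Proof that Semi-myopic Policies Are Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices one or more products for $T$ periods while estimating a linear demand curve by least squares. Keskin and Zeevi (2014) proved that every policy that disperses its prices enough, yet stays close to the myopic price, has regret $O(\sqrt T\log T)$. We derive their theorem from one second-moment inequality, obtained by completing squares. The proof uses no tail bound, covering argument or martingale convergence theorem, and with one product it uses no matrices. It requires only that the demand shocks have finite variance. If they have a fourth moment, a different weight in the same inequality removes the logarithm. We also give short proofs of the accompanying lower bounds and of the single-product incumbent-price theorem, and show that with several products an incumbent price does not bring regret below order $\sqrt T$.

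**Keywords:** Revenue management, pricing, least squares, self-normalization, regret.

## 1 Introduction

A seller who always charges the price that currently looks best may stop learning too early. A small amount of forced price dispersion repairs this defect, and the present paper explains why in a few lines.

**Overview of the problem.** Keskin and Zeevi (2014), hereafter KZ, study variants of greedy iterated least squares (ILS) pricing. Their main theorem (Theorem 2 for one product, Theorem 6 for several) has two hypotheses. The price dispersion $J_t$ must grow at least like $\sqrt t$, and the cumulative squared departure from the greedy price must grow at most like $\sqrt t$. The conclusion is that regret is $O(\sqrt T\log T)$, within a logarithm of the best possible order. The difficulty is that prices depend on past demand shocks, so the usual variance formula for least squares does not apply.

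**Focus on second moments.** Regret is comparable to a sum of mean squared pricing errors, so we estimate second moments directly. With one product, the error in the estimated slope is a ratio $N_t/J_t$. We follow the expectation of $N_t^2/A_t$, where $A_t$ is a weight that we are free to choose. The choice $A_t=1+J_t$ proves the theorem of KZ. The choice $A_t=\sqrt{1+J_t}$ proves it without the logarithm.

**Related literature.** KZ first compare $J_t$ with the smallest eigenvalue of the information matrix. They then construct exponential supermartingales indexed by a sphere, truncate, take a union bound over a net, and integrate the resulting tail estimate. The net can be avoided by the mixture bound of Abbasi-Yadkori, Pál and Szepesvári (2011), which Bu, Simchi-Levi and Xu (2022) apply to this demand model. That route still needs an exponential inequality and the eigenvalue comparison, and its sub-Gaussian assumption is stronger than that of KZ. Mean square rates for the wider class of quasi-likelihood estimators are developed by den Boer and Zwart (2014).

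The closest antecedent of our argument is Lai and Wei (1982), who derive a recursion for the self-normalized quadratic form of a regression and control it by a log-determinant. Their conclusions hold almost surely, as does the pricing bound that Walton and Zhang (2020) build on them. With our first weight, our inequality is a centered version of their recursion, taken in expectation, and the log-determinant step is theirs. Three things make the present version simpler. Centering makes the quantity in the hypothesis serve as the normalizer, which eliminates the comparison with the full information matrix. Taking expectations eliminates the martingale limit theory. Completing squares replaces the matrix inversion formula and allows other weights.

Several smaller ingredients are also borrowed. The centered updates go back to Welford (1962), and centered slope estimates under adaptive designs were analyzed by Lai and Robbins (1981). The square-root telescoping bounds come from online learning (Auer, Cesa-Bianchi and Gentile 2002; Duchi, Hazan and Singer 2011). For links between that subject and martingale moments, see Foster, Rakhlin and Sridharan (2018) and Chen, Qian, Rakhlin and Zhivotovskiy (2026). Our incumbent-price proof uses cumulative prediction errors, as in Wei (1987). Our lower bounds use Le Cam's two-point method (see Tsybakov 2009) and the uninformative-price construction of Broder and Rusmevichientong (2012). The latter authors also attain $O(\sqrt T)$ regret with a particular policy. We know of no earlier bound of that order for the whole class of KZ.

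**Main contributions and organization of the paper.** The main contribution is the proof of Theorems 2 and 6, under weaker assumptions than the original ones. Propositions 1 and 2 remove the logarithm. Section 2 describes the model, Section 3 treats one product, Section 4 treats several, and Section 5 concludes. Proofs are in the appendices and use no result of KZ. Theorems 1–7 are numbered like their counterparts in the January 31, 2014 version of KZ. A reader interested only in the single-product main theorem needs Section 2, Section 3.2 and Appendix A.2.

## 2 Problem Formulation

**Basic model elements.** In period $t$ the seller charges $p_t\in[\ell,u]^n$, where $0\le\ell<u$, and observes

$$D_t=a+Bp_t+\epsilon_t. \tag{2.1}$$

The shocks $\epsilon_{it}$ are independent and identically distributed, with mean zero and variance $\sigma^2<\infty$. Write $\alpha_i$ for the $i$th entry of $a$ and $\beta_i^{\mathsf T}$ for the $i$th row of $B$. The unknown parameter $\theta=(a,B)$ belongs to a compact rectangle $\Theta$. As in KZ, for every $\theta\in\Theta$ the matrix $B+B^{\mathsf T}$ is negative definite, and the revenue $r_\theta(p)=p\cdot(a+Bp)$ is maximized at

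$$\varphi(\theta)=-(B+B^{\mathsf T})^{-1}a\in(\ell,u)^n.$$

The map $\varphi$ is smooth, hence Lipschitz on $\Theta$.

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on the model and on the numbers $\kappa_0,\kappa_1,t_0$ below. They never depend on time or on the policy, and they depend on $\theta$ only where stated.

**Pricing policies and performance metric.** A policy $\pi$ selects $p_t$ as a measurable function of past observations. Thus prices are *predictable*, meaning that $p_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(\epsilon_1,\dots,\epsilon_{t-1})$. With $\mathbb E$ denoting expectation under $\pi$ and $\theta$, the regret and worst-case regret are

$$\Delta^\pi_\theta(T)=\sum_{t=1}^T\mathbb E\big[r_\theta(\varphi(\theta))-r_\theta(p_t)\big],\qquad \Delta^\pi(T)=\sup_{\theta\in\Theta}\Delta^\pi_\theta(T).$$

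The expression in brackets equals $-(p_t-\varphi(\theta))^{\mathsf T}B(p_t-\varphi(\theta))$. By compactness of $\Theta$,

$$\Delta^\pi_\theta(T)\asymp L_T:=\sum_{t=1}^T\mathbb E\|p_t-\varphi(\theta)\|^2. \tag{2.2}$$

**Least squares in centered form.** Fix a product and suppress its index, so that $\epsilon_t$ is a scalar. Let $\bar p_t$ and $\bar\epsilon_t$ be averages over the first $t$ periods, both zero for $t=0$, and put

$$S_t=\sum_{s=1}^t(p_s-\bar p_t)(p_s-\bar p_t)^{\mathsf T},\qquad N_t=\sum_{s=1}^t(p_s-\bar p_t)\epsilon_s.$$

When $S_t$ is invertible, the normal equations give

$$\widehat\beta_t-\beta=S_t^{-1}N_t,\qquad \widehat\alpha_t-\alpha=\bar\epsilon_t-\bar p_t\cdot(\widehat\beta_t-\beta). \tag{2.3}$$

Let $w_t=1-1/t$ and $d_t=\sqrt{w_t}\,(p_t-\bar p_{t-1})$. Substituting $\bar p_t=\bar p_{t-1}+(p_t-\bar p_{t-1})/t$ yields the usual covariance updates

$$S_t=S_{t-1}+d_td_t^{\mathsf T},\qquad N_t=N_{t-1}+\sqrt{w_t}\,d_t(\epsilon_t-\bar\epsilon_{t-1}). \tag{2.4}$$

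Let $\vartheta_t$ be the projection of the least squares estimate onto $\Theta$. If $S_t$ is singular, $\vartheta_t$ may be any point of $\Theta$. The greedy ILS price for period $t+1$ is $\varphi(\vartheta_t)$. Projection cannot increase the distance to $\theta$, the map $\varphi$ is Lipschitz, and $\mathbb E\bar\epsilon_t^{\,2}=\sigma^2/t$. Hence, if $S_t$ is almost surely invertible, (2.3) gives

$$\mathbb E\|\varphi(\vartheta_t)-\varphi(\theta)\|^2\lesssim\frac1t+\sum_{i=1}^n\mathbb E\|S_t^{-1}N_{it}\|^2, \tag{2.5}$$

where the product index has been restored.

## 3 Analysis of the Single-Product Setting

In this section $n=1$, and $S_t$ is the scalar $J_t=\sum_{s\le t}(p_s-\bar p_t)^2$.

### 3.1 A Lower Bound on Regret

For all lower bounds, the parameter rectangle has nonempty interior, and the shocks have a density $f$ such that, for some $\lambda>0$,

$$\int\sqrt{f(x)f(x-h)}\,dx\ge1-\lambda h^2\qquad\text{for all }h. \tag{3.1}$$

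The Gaussian shocks used by KZ satisfy this with $\lambda=1/(8\sigma^2)$. More generally, any absolutely continuous density with finite Fisher information $\mathcal I$ satisfies it with $\lambda=\mathcal I/8$, because $\|\sqrt f-\sqrt{f(\cdot-h)}\|_2^2\le h^2\|(\sqrt f)'\|_2^2=h^2\mathcal I/4$.

The following lemma holds for every $n$. Primes refer to a second parameter $\theta'$.

**Lemma 1 (two-point bound on pricing error)** *Let $g(p)=(a'-a)+(B'-B)p$. If $\lambda\sum_{s<t}(\mathbb E+\mathbb E')\|g(p_s)\|^2\le1$, then*

$$\mathbb E\|p_t-\varphi(\theta)\|^2+\mathbb E'\|p_t-\varphi(\theta')\|^2\ge\tfrac18\|\varphi(\theta)-\varphi(\theta')\|^2.$$

We apply it to two demand curves that cross at the optimal price of one of them.

**Theorem 1 (lower bound on regret)** *Under (3.1), there is $c>0$ such that $\Delta^\pi(T)\ge c\sqrt T$ for all $\pi$ and $T$.*

### 3.2 Sufficient Conditions for Asymptotic Optimality

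By (2.4), each increment of $N_t$ consists of a fresh shock and a drift caused by the average of past shocks. The next lemma charges one term for each.

**Lemma 2 (weighted second moment)** *Let $A_0>0$ be a constant, and let $A_t,c_t$ be positive predictable sequences with $d_t^2\le c_t(A_t-A_{t-1})$ for all $t\ge1$. Then*

$$\mathbb E\,\frac{N_t^2}{A_t}\le\sum_{s=1}^t\mathbb E\Big[c_s\bar\epsilon_{s-1}^{\,2}+\sigma^2\frac{d_s^2}{A_s}\Big]. \tag{3.2}$$

For $A_t=1+J_t$ and $c_t=1$, the first terms form a harmonic series and the second terms are bounded by a telescoping sum of logarithms. This gives the main theorem.

**Theorem 2 (sufficient conditions for asymptotic optimality)** *Let $\kappa_0,\kappa_1>0$ and $t_0\ge2$. There is a constant $C$ with the following property. If, under $\theta\in\Theta$, a policy $\pi$ satisfies*

(i) $J_t\ge\kappa_0\sqrt t$,

(ii) $\sum_{s=0}^t(\varphi(\vartheta_s)-p_{s+1})^2\le\kappa_1\sqrt t$

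*almost surely for all $t\ge t_0$, then $\Delta^\pi_\theta(T)\le C\sqrt T\log T$ for all $T\ge3$.*

**Remark** KZ assume in addition that the shocks have exponential moments. They state the conditions for all $t$. Since $J_1=0$, some starting time is implicit, and we allow any.

### 3.3 Removing the Logarithm

The bound just described uses only $J_t\lesssim t$. But $\mathbb EJ_t\le L_t$, because $\bar p_t$ minimizes the sum of squared deviations. A policy with small regret therefore has small expected dispersion, and the weight $\sqrt{1+J_t}$ exploits this.

**Proposition 1 (exact order of regret)** *If the shocks have a finite fourth moment, the conclusion of Theorem 2 improves to $\Delta^\pi_\theta(T)\le C\sqrt T$.*

### 3.4 The Incumbent-Price Problem

Now the seller knows that $\alpha+\beta\widehat p=\widehat D$ for a given $\widehat p\in[\ell,u]$. Only $\beta\in[b_{\min},b_{\max}]\subset(-\infty,0)$ is unknown. Put $x_t=p_t-\widehat p$. The optimal value of $x_t$ is $\psi(\beta)=-\widehat p/2-\widehat D/(2\beta)$, and worst-case regret is taken over those $\beta$ with $\psi(\beta)\ne0$. A lower bound requires $\widehat D\ne0$, since otherwise the optimal price is known.

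**Theorem 3 (lower bound on regret)** *In the incumbent-price problem, assume (3.1) and $\widehat D\neq0$. There is $c>0$ such that $\Delta^\pi(T)\ge c\log T$ for all $\pi$ and $T$.*

The least squares estimate is now $\beta+M_t/\widehat J_t$, where $M_t=\sum_{s\le t}x_s\epsilon_s$ and $\widehat J_t=\sum_{s\le t}x_s^2$. Let $b_t$ be its projection onto $[b_{\min},b_{\max}]$, or any point of that interval if $\widehat J_t=0$.

**Theorem 4 (sufficient conditions for asymptotic optimality)** *In the incumbent-price problem, assume $\psi(\beta)\ne0$ and $\mathbb Ee^{z_0|\epsilon_1|}<\infty$ for some $z_0>0$. There is $\kappa^*(\beta)>0$ such that the following holds for all $\kappa_0\ge\kappa^*(\beta)$, $\kappa_1>0$ and $t_0\ge2$. If $\pi$ satisfies*

(i) $\widehat J_t\ge\kappa_0\log t$,

(ii) $\sum_{s=0}^t(\psi(b_s)-x_{s+1})^2\le\kappa_1\log t$

*almost surely for all $t\ge t_0$, then $\Delta^\pi_\beta(T)\le C\log T$ for all $T\ge3$, where $C$ may depend on $\beta$.*

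## 4 Extension to Multiple Products

### 4.1 Generalization of the Main Argument

The lower bound needs no new idea.

**Theorem 5 (lower bound on regret)** *Theorem 1 holds for every $n$.*

For the upper bound, KZ divide time into blocks of $n$ periods. A policy is *orthogonal* if, for each block $\tau$, there are $X_\tau\in\mathbb R^n$, $v_\tau>0$ and an orthonormal basis $e_1,\dots,e_n$ such that

$$p_s-\bar p_{s-1}=X_\tau+v_\tau e_i\qquad\text{for }s=n(\tau-1)+i,\quad i=1,\dots,n,$$

and $e_i\cdot X_\tau$ is the same nonnegative number for all $i$. (KZ prescribe this number, but its value plays no role.) Their information metric is

$$J_t=\frac1n\sum_{s=2}^{n\lfloor t/n\rfloor}w_s\,v_{\lceil s/n\rceil}^2.$$

Below, $\preceq$ denotes the positive semidefinite order.

**Lemma 3 (dispersion under orthogonal pricing)** *Every orthogonal policy satisfies $S_t\succeq\frac12\big(J_t-n(u-\ell)^2\big)I$.*

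Lemma 2 carries over to each product's vector $N_t$.

**Lemma 4 (weighted second moment)** *Let $A_t$ be predictable symmetric positive definite matrices, with $A_0$ constant. Let $c_t>0$ be predictable, with $d_td_t^{\mathsf T}\preceq c_t(A_t-A_{t-1})$ for all $t\ge1$. Then*

$$\mathbb E\,N_t^{\mathsf T}A_t^{-1}N_t\le\sum_{s=1}^t\mathbb E\big[c_s\bar\epsilon_{s-1}^{\,2}+\sigma^2d_s^{\mathsf T}A_s^{-1}d_s\big].$$

**Theorem 6 (sufficient conditions for asymptotic optimality)** *Let $\kappa_0,\kappa_1>0$ and $t_0\ge2$. There is a constant $C$ with the following property. If, under $\theta\in\Theta$, an orthogonal policy $\pi$ satisfies*

(i) $J_t\ge\kappa_0\sqrt t$,

(ii) $\sum_{s=0}^t\|\varphi(\vartheta_{\lfloor s/n\rfloor})-p_{s+1}\|^2\le\kappa_1\sqrt t$

*almost surely for all $t\ge t_0$, then $\Delta^\pi_\theta(T)\le C\sqrt T\log T$ for all $T\ge3$.*

**Remark** The index $\lfloor s/n\rfloor$ is the one printed in KZ. The proof applies equally to $n\lfloor s/n\rfloor$, which their example uses, and to $s$. Orthogonality and (i) may be replaced by $S_t\succeq\kappa_0\sqrt t\,I$.

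**Proposition 2 (exact order of regret)** *If the shocks have a finite fourth moment, the conclusion of Theorem 6 improves to $\Delta^\pi_\theta(T)\le C\sqrt T$.*

### 4.2 The Incumbent-Price Problem with Multiple Products

Suppose that $a+B\widehat p=\widehat D$ is known, and that $B$ lies in a compact rectangle $\mathfrak B$. Let $\psi(B)=\varphi(\theta)-\widehat p$. With $n\ge2$, demand can be tilted while staying fixed at both the incumbent price and the optimal price. This gives more than the $\log T$ lower bound of KZ.

**Theorem 7 (lower bound on regret)** *In the incumbent-price problem, assume $n\ge2$ and (3.1). For every nonempty open $U\subset\mathfrak B$ there is $c>0$ such that, for all $\pi$ and $T$,*

$$\sup\{\Delta^\pi_B(T):B\in U,\ \psi(B)\ne0\}\ge c\sqrt T\ge c\log T.$$

**Remark** Theorem 8 of KZ states conditions for logarithmic regret in this setting, and the constants in its proof are locally uniform in $B$ where $\psi(B)\neq0$. By Theorem 7, no policy has locally uniform logarithmic regret when $n\ge2$, so we do not reprove that statement. The step at issue is the first inequality in their (B.15). It bounds the information metric below in terms of $\|x_s\|^2$, although the metric is defined through $\|x_s-X_\tau\|^2$.

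## 5 Concluding Remarks

**On the moment assumptions.** Theorems 2 and 6 use only the variance of the shocks. Fourth moments enter Propositions 1 and 2 through one application of the Cauchy–Schwarz inequality, and we do not know whether they are needed. Exponential moments enter only Theorem 4.

**Discussion of the method.** In the main theorem, the dependence of prices on past shocks is handled entirely by one conditional variance computation and the completion of two squares. Apart from Lemma 3, passing to several products adds only a determinant identity. We have not tried to optimize the constants or their dependence on $n$.

## Appendix A: Proofs of the Results in Section 3

### A.1 A Lower Bound on Regret

Both proofs are written for general $n$, with $\varphi=\varphi(\theta)$ and $\varphi'=\varphi(\theta')$.

**Proof of Lemma 1.** Let $f_s,f_s'$ be the two densities of $(D_1,\dots,D_s)$, and put $\rho_s=\int\sqrt{f_sf_s'}$, with $\rho_0=1$. Integrate out $D_s$, using (3.1) and the inequality $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$. This gives

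$$\rho_{s-1}-\rho_s\le\lambda\int\|g(p_s)\|^2\sqrt{f_{s-1}f'_{s-1}}\le\frac\lambda2(\mathbb E+\mathbb E')\|g(p_s)\|^2.$$

Hence $\rho_{t-1}\ge1/2$. Now integrate $\|\varphi-\varphi'\|\le\|p_t-\varphi\|+\|p_t-\varphi'\|$ against $\sqrt{f_{t-1}f'_{t-1}}$. By Cauchy–Schwarz,

$$\tfrac12\|\varphi-\varphi'\|\le(\mathbb E\|p_t-\varphi\|^2)^{1/2}+(\mathbb E'\|p_t-\varphi'\|^2)^{1/2}.$$

Square both sides and use $(x+y)^2\le2x^2+2y^2$. ■

**Proof of Theorem 1.** Fix an interior $\theta$, on which constants may depend, and a unit vector $v$. Let $h=h_0T^{-1/4}$. Obtain $\theta'$ by adding $h\,v\cdot(p-\varphi)$ to the mean demand for product 1. For small $h_0$ we have $\theta'\in\Theta$. Direct substitution gives

$$(B'+B'^{\mathsf T})(\varphi-\varphi')=a'+(B'+B'^{\mathsf T})\varphi=h\varphi_1v.$$

Since $\varphi_1>0$, it follows that $\|\varphi-\varphi'\|\asymp h$.

By (2.2), it suffices to show $L_T+L_T'\gtrsim\sqrt T$. Suppose that $L_T+L_T'\le\sqrt T$. Then

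$$\sum_{s\le T}(\mathbb E+\mathbb E')\|g(p_s)\|^2\le h^2\big(L_T+2L_T'+2T\|\varphi-\varphi'\|^2\big)\lesssim h_0^2+h_0^4,$$

with a constant independent of $h_0$. For a small fixed $h_0$, Lemma 1 therefore applies to every $t\le T$. Summing gives $L_T+L_T'\gtrsim Th^2=h_0^2\sqrt T$. ■

### A.2 Sufficient Conditions for Asymptotic Optimality

**Proof of Lemma 2.** Put $\eta=\sqrt{w_t}\,\bar\epsilon_{t-1}$. Since $\epsilon_t$ has mean zero and is independent of $\mathcal F_{t-1}$, (2.4) gives

$$\mathbb E\Big[\frac{N_t^2}{A_t}\,\Big|\,\mathcal F_{t-1}\Big]=\frac{(N_{t-1}-\eta d_t)^2}{A_t}+\sigma^2w_t\frac{d_t^2}{A_t}.$$

The first term on the right is the maximum over $y$ of $2y(N_{t-1}-\eta d_t)-A_ty^2$. Because $A_t\ge A_{t-1}+d_t^2/c_t$, this quadratic is at most

$$\big(2yN_{t-1}-A_{t-1}y^2\big)+\big(-2\eta\,yd_t-(yd_t)^2/c_t\big)\le\frac{N_{t-1}^2}{A_{t-1}}+c_t\eta^2.$$

Use $w_t\le1$, take expectations, and iterate down to $N_0=0$. ■

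**Proof of Theorem 2.** Split $p_{s+1}-\varphi(\theta)$ at the greedy price $\varphi(\vartheta_s)$. Condition (ii) bounds one part, (2.5) bounds the other, and the first $t_0$ periods contribute a constant. Thus, for all $T\ge1$,

$$L_T\lesssim\sqrt T+\sum_{t=t_0}^T\mathbb E\,\frac{N_t^2}{J_t^2}. \tag{A.1}$$

Apply Lemma 2 with $A_t=1+J_t$ and $c_t=1$. We have $\mathbb E\bar\epsilon_s^{\,2}=\sigma^2/s$ and $d_s^2/A_s=1-A_{s-1}/A_s\le\log(A_s/A_{s-1})$. Hence

$$\mathbb E\,\frac{N_t^2}{1+J_t}\le\sigma^2(1+\log t)+\sigma^2\log\big(1+(u-\ell)^2t\big).$$

By (i), $(1+J_t)/J_t^2\lesssim t^{-1/2}$ for $t\ge t_0$. The summand in (A.1) is therefore $\lesssim t^{-1/2}\log t$. Summing and using (2.2) completes the proof. ■

### A.3 Removing the Logarithm

**Proof of Proposition 1.** Let $A_t=\sqrt{1+J_t}$. Then $d_t^2=A_t^2-A_{t-1}^2\le2A_t(A_t-A_{t-1})$. So Lemma 2 applies with $c_t=2A_t$, and $\sum_{s\le t}d_s^2/A_s\le2A_t$. Consequently,

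$$\mathbb E\,\frac{N_t^2}{A_t}\le2\sum_{s=1}^t\mathbb E[A_s\bar\epsilon_{s-1}^{\,2}]+2\sigma^2\,\mathbb EA_t. \tag{A.2}$$

Fix $T$ and let $K=\max_{1\le t\le T}(1+L_t)/\sqrt t$, so that $1\le K<\infty$. For $s\le T$ we have $\mathbb EA_s^2\le1+L_s\le K\sqrt s$. Expanding the fourth power gives $\mathbb E\bar\epsilon_s^{\,4}\le3\,\mathbb E\epsilon_1^4/s^2$. By Cauchy–Schwarz, for $t\le T$ the right side of (A.2) is

$$\lesssim\sqrt K\sum_{s\le t}s^{-3/4}+\sqrt K\,t^{1/4}\lesssim\sqrt K\,t^{1/4}.$$

By (i), $A_t/J_t^2\lesssim t^{-3/4}$. Hence $\mathbb E[N_t^2/J_t^2]\lesssim\sqrt{K/t}$ for $t_0\le t\le T$. Applying (A.1) at each horizon $t\le T$ gives $1+L_t\lesssim\sqrt{Kt}$, that is, $K\lesssim\sqrt K$. So $K\lesssim1$, and $L_T\lesssim\sqrt T$. ■

### A.4 The Incumbent-Price Problem

**Proof of Theorem 3.** Let $q_t(\beta)$ be the mean squared pricing error in period $t$ under $\beta$. Compare $\beta$ with $\beta+h$, where $h=h_0/\sqrt t$. Here $g(p)=h(p-\widehat p)$, so Lemma 1 applies if $2\lambda h_0^2(u-\ell)^2\le1$. Fix such an $h_0\le(b_{\max}-b_{\min})/2$. Since $|\psi'|$ is bounded away from zero,

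$$q_t(\beta)+q_t(\beta+h)\gtrsim1/t\qquad\text{for }\beta\in[b_{\min},b_{\max}-h].$$

Integrating over $\beta$ and summing over $t$ gives $\int_{b_{\min}}^{b_{\max}}\sum_{t\le T}q_t(\beta)\,d\beta\gtrsim\log T$. At most one $\beta$ has $\psi(\beta)=0$, so the claim follows from (2.2). ■

**Proof of Theorem 4.** Constants in this proof may depend on $\beta$. Choose $\delta>0$ such that $|\psi(b)|\ge|\psi(\beta)|/2$ whenever $|b-\beta|\le\delta$. For $t\ge t_0$ we have $|b_t-\beta|\le|M_t|/\widehat J_t$. Since $b_t$ is bounded,

$$(b_t-\beta)^2\lesssim\psi(b_t)^2(b_t-\beta)^2+\mathbf 1\{|M_t|>\delta\widehat J_t\}.$$

Use $\psi(b_t)^2\le2x_{t+1}^2+2(\psi(b_t)-x_{t+1})^2$, the Lipschitz property of $\psi$, and (ii). This yields, for $T\ge3$,

$$L_T\lesssim\log T+\sum_{t=t_0}^{T-1}\mathbb E\,\frac{x_{t+1}^2M_t^2}{\widehat J_t^{\,2}}+\sum_{t=t_0}^{T-1}\mathbb P\big(|M_t|>\delta\widehat J_t\big). \tag{A.3}$$

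For the first sum, put $V_t=1+\widehat J_t$. Conditioning on $\mathcal F_t$ gives

$$\mathbb E\,\frac{x_{t+1}^2M_t^2}{V_tV_{t+1}}=\mathbb E\,\frac{M_t^2}{V_t}-\mathbb E\,\frac{M_{t+1}^2}{V_{t+1}}+\sigma^2\,\mathbb E\,\frac{x_{t+1}^2}{V_{t+1}}.$$

Summed over $0\le t<T$, the right side is at most $\sigma^2\mathbb E\log V_T\lesssim\log T$. By (i), $V_tV_{t+1}\lesssim\widehat J_t^{\,2}$ for $t\ge t_0$. So the first sum in (A.3) is $\lesssim\log T$.

For the second sum, let $\nu=z_0^{-2}\mathbb Ee^{z_0|\epsilon_1|}$. The power series gives $\mathbb Ee^{y\epsilon_1}\le e^{\nu y^2}$ for $|y|\le z_0$. With $z=\min\{z_0/(u-\ell),\,\delta/(2\nu)\}$, both processes $\exp(\pm zM_t-z\delta\widehat J_t/2)$ are therefore supermartingales starting at 1. Set $\kappa^*=2/(z\delta)$. If $|M_t|>\delta\widehat J_t$, one of them exceeds $\exp(z\delta\widehat J_t/2)\ge t$. By Markov's inequality this has probability at most $2/t$, so the second sum is also $\lesssim\log T$. ■

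## Appendix B: Proofs of the Results in Section 4

### B.1 Generalization of the Main Argument

**Proof of Theorem 5.** The proof of Theorem 1 covers every $n$. ■

**Proof of Lemma 3.** Within a block, $X_\tau=\gamma\sum_ie_i$ for some $\gamma\ge0$. For every $y$,

$$\sum_i\big(y\cdot(X_\tau+v_\tau e_i)\big)^2=(n\gamma^2+2\gamma v_\tau)\Big(\sum_iy\cdot e_i\Big)^2+v_\tau^2\|y\|^2\ge v_\tau^2\|y\|^2.$$

Since $1/2\le w_s\le1$ for $s\ge2$, each complete block after the first adds at least $\frac12v_\tau^2I$ to $S_t$ and at most $v_\tau^2$ to $J_t$. The first block adds nothing to $J_t$ if $n=1$. Otherwise it adds at most $v_1^2\le\|X_1+v_1e_2\|^2=\|p_2-p_1\|^2\le n(u-\ell)^2$. ■

**Proof of Lemma 4.** Put $\eta=\sqrt{w_t}\,\bar\epsilon_{t-1}$ and $m=N_{t-1}-\eta d_t$. By (2.4),

$$\mathbb E[N_t^{\mathsf T}A_t^{-1}N_t\mid\mathcal F_{t-1}]=m^{\mathsf T}A_t^{-1}m+\sigma^2w_t\,d_t^{\mathsf T}A_t^{-1}d_t.$$

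The first term is the maximum over $y$ of $2y\cdot m-y^{\mathsf T}A_ty$. This quadratic is at most

$$\big(2y\cdot N_{t-1}-y^{\mathsf T}A_{t-1}y\big)+\big(-2\eta\,y\cdot d_t-(y\cdot d_t)^2/c_t\big)\le N_{t-1}^{\mathsf T}A_{t-1}^{-1}N_{t-1}+c_t\eta^2.$$

Take expectations and iterate. ■

**Proof of Theorem 6.** By Lemma 3 and (i), after enlarging $t_0$ we have $S_t\succeq\frac14\kappa_0\sqrt t\,I$ for $t\ge t_0$. The index $\lfloor s/n\rfloor$ is at most $s$ and takes each value at most $n$ times. So (ii) and (2.5) give, as in (A.1),

$$L_T\lesssim\sqrt T+\sum_{i=1}^n\sum_{t=t_0}^T\mathbb E\,N_{it}^{\mathsf T}S_t^{-2}N_{it}. \tag{B.1}$$

Apply Lemma 4 with $A_t=I+S_t$ and $c_t=1$. The identity $\det(A-dd^{\mathsf T})=(1-d^{\mathsf T}A^{-1}d)\det A$ gives

$$d_s^{\mathsf T}A_s^{-1}d_s=1-\frac{\det A_{s-1}}{\det A_s}\le\log\frac{\det A_s}{\det A_{s-1}}.$$

Since $\det A_t\le(1+n(u-\ell)^2t)^n$, we obtain $\mathbb EN_{it}^{\mathsf T}A_t^{-1}N_{it}\lesssim\log t$ for $t\ge t_0$. Diagonalizing $S_t$ shows that $S_t^{-2}\preceq Ct^{-1/2}A_t^{-1}$. Each summand in (B.1) is thus $\lesssim t^{-1/2}\log t$, and the result follows from (2.2). ■

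**Proof of Proposition 2.** Let $A_t=(I+S_t)^{1/2}$ and $G=A_t-A_{t-1}$. Then

$$d_td_t^{\mathsf T}=A_tG+GA_{t-1}=A_tG+GA_t-G^2. \tag{B.2}$$

Let $y_j$ be orthonormal eigenvectors of $G$, with eigenvalues $\mu_j$. Put $\gamma_j=y_j^{\mathsf T}(A_t+A_{t-1})y_j>0$. The first equality in (B.2) gives $(d_t\cdot y_j)^2=\gamma_j\mu_j$. Hence $G\succeq0$ and $\sum_j\gamma_j\le2\operatorname{tr}A_t$. By Cauchy–Schwarz, for every $y$,

$$(d_t\cdot y)^2\le\Big(\sum_j\gamma_j\Big)\sum_j\mu_j(y\cdot y_j)^2\le2\operatorname{tr}(A_t)\,y^{\mathsf T}Gy.$$

So Lemma 4 applies with $c_t=2\operatorname{tr}A_t$. Multiplying (B.2) by $A_t^{-1}$ and taking traces gives

$$d_t^{\mathsf T}A_t^{-1}d_t=2\operatorname{tr}G-\operatorname{tr}(GA_t^{-1}G)\le2\operatorname{tr}G.$$

These bounds telescope. For each product, therefore,

$$\mathbb E\,N_t^{\mathsf T}A_t^{-1}N_t\le2\sum_{s=1}^t\mathbb E[\operatorname{tr}(A_s)\,\bar\epsilon_{s-1}^{\,2}]+2\sigma^2\,\mathbb E\operatorname{tr}A_t.$$

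Define $K$ as in the proof of Proposition 1. For $s\le T$,

$$\mathbb E(\operatorname{tr}A_s)^2\le n(n+\mathbb E\operatorname{tr}S_s)\le n(n+L_s)\lesssim K\sqrt s.$$

Cauchy–Schwarz again gives $\mathbb EN_t^{\mathsf T}A_t^{-1}N_t\lesssim\sqrt K\,t^{1/4}$ for $t\le T$. With $t_0$ enlarged as in the preceding proof, $S_t^{-2}\preceq Ct^{-3/4}A_t^{-1}$ for $t\ge t_0$. Now (B.1), applied at each horizon up to $T$, yields $K\lesssim\sqrt K$. Hence $L_T\lesssim\sqrt T$. ■

### B.2 The Incumbent-Price Problem with Multiple Products

**Proof of Theorem 7.** The equality $\psi(B)=0$ forces $\widehat p=\varphi(\theta)\ne0$ and $B^{\mathsf T}\widehat p=-\widehat D$, so it cannot hold throughout $U$. Fix $B\in U$ with $\psi(B)\ne0$. Since $n\ge2$, there is a unit vector $v$ orthogonal to $\widehat p-\varphi(\theta)$.

Use this $v$ in the proof of Theorem 1. The perturbation $h\,v\cdot(p-\varphi(\theta))$ vanishes at $\widehat p$, so $\theta'$ satisfies the incumbent relation. For small $h_0$, continuity gives $B'\in U$ and $\psi(B')\ne0$. That proof then shows $\Delta^\pi_B(T)+\Delta^\pi_{B'}(T)\gtrsim\sqrt T$. ■
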